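\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\PB}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\mumin}{\mu_{\min}}
\newcommand{\hs}{\mathfrak h_\star}
\newcommand{\hb}{\mathsf h}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\hD}{\widehat\Delta}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{Instance-Optimal and Minimax Rates for Averaged\\
Asynchronous TD Learning with Markovian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider importance-weighted temporal-difference (TD) learning along one
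trajectory of an irreducible, possibly periodic, behavior chain on $d$
states. Peng (2026) proved that the last iterate has sup-norm error at most
$\eps\le1$ after $\Ot(\varrho H^3/(\mumin\eps^2)+\hs)$ transitions. Here
$H$ is the effective horizon, $\varrho$ bounds the importance ratios,
$\mumin$ is the smallest stationary probability, and $\hs$ is the largest
reverse hitting time. We keep the recursion and average each entry of the
table over the visits to its state. For any fixed $\zeta>0$ and all
$\eps\le1$, this output is $\eps$-accurate with probability $1-\delta$ after
\[
 (2+\zeta)\frac{v_\star}{\eps^2}\log\frac{4d}{\delta\mumin}
 +\Ot\Bigl(\frac{\kappa H^2}{\mumin\eps}+\hs\Bigr)
\]
transitions. The quantity $v_\star\le3\varrho H^3/\mumin$ is the asymptotic
variance of the given model, and $\kappa\le1+(\varrho-1)H$. The count never
exceeds the earlier one beyond logarithms, and its leading constant $2$ is
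optimal for deterministic target policies. We then determine the minimax
rate, up to logarithms, for all ratio bounds and hitting-time budgets,
including those not covered by the earlier lower bound. On-policy it is
$H^2\min\{H/\mumin,\hs\}/\eps^2+\hs$. This is smaller than the cubic rate
by a factor of up to $H$, and the constant-step last iterate provably misses
it. The proof compares TD learning with a recursion whose bootstrap values
are one visit old. For that recursion, the Markov chain tree theorem yields
exact martingales in both directions of time.
\end{abstract}

\section{Introduction}

In policy evaluation, a learner must estimate the discounted value of a
given policy at every state. Temporal-difference (TD) learning
\citep{sutton} does so online, changing one entry of a table for each
transition it sees. We study this method when the data form one trajectory
of a behavior policy and a target policy is evaluated through importance
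ratios bounded by $\varrho$.

Let $H=(1-\gamma)^{-1}$. Let $\mumin$ be the smallest stationary probability
of the behavior chain and $\hs$ the largest mean hitting time of its time
reversal. The best sup-norm guarantee we know for this problem is
\citet[Theorem~3.1]{peng}: for $0<\eps\le1$, the last iterate is
$\eps$-accurate after
\begin{equation}\label{eq:old}
 \Ot\Bigl(\frac{\varrho H^3}{\mumin\eps^2}+\hs\Bigr)
\end{equation}
transitions, where $\Ot$ hides logarithmic factors. That paper has a
matching lower bound when $\varrho\ge2$, or when the hitting time may be as
large as $H/\mumin$. Two questions remain. First, \eqref{eq:old} charges
every model the worst-case price. Can TD learning pay only what the given
model requires and still keep the additive hitting time? Second, what is
the minimax rate in the other ranges? These include on-policy evaluation of
chains that mix much faster than the horizon.

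We answer both questions with the same recursion, a larger step size, and an
averaged output. For any fixed $\zeta>0$, accuracy $\eps\le1$ holds with
probability $1-\delta$ after
\begin{equation}\label{eq:new}
 (2+\zeta)\frac{v_\star}{\eps^2}\log\frac{4d}{\delta\mumin}
 +\Ot\Bigl(\frac{\kappa H^2}{\mumin\eps}+\hs\Bigr)
\end{equation}
transitions. The variance $v_\star$ is defined in \eqref{eq:vstar} and is at
most $3\varrho H^3/\mumin$. The factor $\kappa$ equals $1$ on-policy and is
always at most $\varrho H$. Hence each term of \eqref{eq:new} is bounded by
\eqref{eq:old}.

Maximizing over models gives, with $\alpha=1-1/\varrho$,
\begin{equation}\label{eq:intro_minimax}
 \Ot\Bigl(\frac{\varrho H^2}{\eps^2}
 \min\Bigl\{\frac H{\mumin},\ \hs(1+\alpha H),\
 \frac{\hs}{(1-\alpha\hs)_+}\Bigr\}+\hs\Bigr),
\end{equation}
and we prove a matching lower bound. The rate \eqref{eq:old} corresponds to
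the first entry of the minimum. On-policy, when $\hs$ is of order
$1/\mumin$, the dependence on the horizon is quadratic at every accuracy
$\eps\le1$.

The main difficulty is that the weight of a sample in the output depends on
all later samples. Decoupling by mixing would put a mixing time into the
terms that grow with $1/\eps$. We instead analyze a lagged recursion, which
reads each successor value as it stood before its latest update. After the
filtration is enlarged by a spanning tree of last exits, its noise is an
exact reverse martingale. The mirror-image filtration shows that the random
weights rarely exceed their ideal values by much. Finally, an entropy
inequality shows that the standard recursion stays close to the lagged one.

\subsection{Related work}

\paragraph{Comparison with existing guarantees.}
Table~\ref{table} lists on-policy bounds. The analysis behind \eqref{eq:old}
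has since been carried over to categorical distributional TD learning by
\citet{kaya}, with the same cubic rate, and to Q-learning by \citet{pengq},
with a quartic rate. Both concern last iterates.

\begin{table}[t]
\centering\small
\caption{On-policy transition counts from one trajectory for
$0<\eps\le1$, without logarithmic factors. The mixing time is $\tmix$.}
\label{table}
\begin{tabular}{@{}ll@{}}
\toprule
Method and source & Transition count\\
\midrule
Last iterate \citep{li2024} & $H^4/(\mumin\eps^2)+H\tmix/\mumin$\\
Variance reduction \citep{li2022} & $H^3/(\mumin\eps^2)+H\tmix/\mumin$\\
Last iterate \citep{peng} & $H^3/(\mumin\eps^2)+\hs$\\
Visit average (Corollary~\ref{cor:count}) &
 $v_\star/\eps^2+H^2/(\mumin\eps)+\hs$\\
Its worst case (Theorem~\ref{thm:minimax}) &
 $H^2\min\{H/\mumin,\hs\}/\eps^2+\hs$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Averaging and instance dependence.}
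Asymptotic efficiency of averaging is classical \citep{pj}. With a
generative model, \citet{khamaru} identify the analogue of $v_\star$ as the
local sup-norm complexity and attain it up to logarithms by variance
reduction. \citet{xli} obtain a leading term of this kind for averaged
synchronous Q-learning. For Markovian data, \citet{mou} and \citet{wu} give
instance-dependent Euclidean bounds for averaged iterates, and
\citet{rubtsov} give Gaussian approximations for asynchronous Q-learning.
These Markovian results assume mixing. What is new in \eqref{eq:new} is a
remainder small enough to improve \eqref{eq:old} throughout $\eps\le1$, with
the hitting time only additive.

\paragraph{Reverse time and spanning trees.}
Reading TD weights backward as the law of a particle, and compensating its
hitting costs by a potential, are ideas of \citet{peng}. We also use his
forgetting bound for the standard recursion. Lemma~\ref{lem:tree} is a form
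of the classical facts behind the Markov chain tree theorem \citep{at} and
the Aldous--Broder algorithm \citep{aldous,broder}; see \citet{hlt} and
\citet{fm} for non-reversible chains. The bias of constant steps under
Markovian sampling, which the lag removes here, is studied by \citet{huo}.
Bootstrapping from stale values is familiar from target networks
\citep{mnih}.

\subsection{Contributions}
\begin{enumerate}
\item We prove \eqref{eq:new} for standard TD learning with visit averaging.
For the lagged recursion, $\kappa$ improves to $\varrho$.
\item We show that \eqref{eq:intro_minimax} is the minimax rate up to
logarithms, and that the leading constant of \eqref{eq:new} is optimal for
deterministic target policies.
\item We give an on-policy model on which every constant-step last iterate
needs about $H$ times as many transitions as the visit average.
\end{enumerate}

\subsection{Organization}
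Sections~\ref{sec:setup} and~\ref{sec:results} contain the model and the
results. Sections~\ref{sec:reverse} and~\ref{sec:influence} analyze the
lagged recursion, Section~\ref{sec:lag} compares it with the standard one,
and Section~\ref{sec:forget} treats the initial table. Lower bounds are in
Section~\ref{sec:lower}. The appendices assemble the upper bounds.

\section{Problem Formulation}\label{sec:setup}

\subsection{Markov decision process and policies}
There are $d\ge2$ states and finitely many actions. Write
$e_t=(S_t,A_t,R_t,S_{t+1})$ for the transition at time $t$, and put
$\mathcal F_t=\sigma(S_t,e_u:u<t)$. Given $\mathcal F_t$, the action has law
$b(\cdot\mid S_t)$, and then $(R_t,S_{t+1})$ has law
$\mathcal P(\cdot\mid S_t,A_t)$. The state kernels of the behavior policy
$b$ and the target policy $\pi$ are $P$ and $Q$. Our standing assumptions
are those of \citet{peng}.

\begin{assumption}\label{ass}
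Rewards lie in $[0,1]$, $\gamma\in(0,1)$, and $P$ is irreducible. The
policies are known and $\pi(a\mid x)\le\varrho\,b(a\mid x)$ for all $x,a$.
The initial table $V_0$ lies in $[0,H]^d$, and $S_0$ has any law.
\end{assumption}

The ratio $W_t=\pi(A_t\mid S_t)/b(A_t\mid S_t)$ lies in $[0,\varrho]$ and has
conditional mean one. Also
$Q(x,z)=\E[W_t\ind\{S_{t+1}=z\}\mid S_t=x]\le\varrho P(x,z)$. Let
$G=(I-\gamma Q)^{-1}$, a nonnegative matrix with row sums $H$. The target
value is $V^\pi=Gr_\pi\in[0,H]^d$, where $r_\pi(x)=\E[W_tR_t\mid S_t=x]$.
Fix any $B\in[1,H]$ with $\max V^\pi-\min V^\pi\le B$, and set
\[
 \kappa=1+(\varrho-1)B\in[\varrho,\varrho H].
\]
The choice $B=H$ is always valid. The letters $c,C$ denote positive absolute
constants that may change between occurrences.

\subsection{Hitting times and variance}
Let $\mu$ be the stationary law of $P$ and
$P^\star(x,z)=\mu(z)P(z,x)/\mu(x)$. Let $h_z(x)$ and $h^\star_z(x)$ be the
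mean times to hit $z$ from $x$ under $P$ and $P^\star$, both zero when
$x=z$. Put $\hs=\max_{x,z}h^\star_z(x)$ and
$\bar h(z)=\sum_x\mu(x)h_z^\star(x)\in[0,\hs]$. We use Kac's formula and the
reversal identity of \citet{bl}, both also proved in
\citet[Lemmas~6.1 and~6.2]{peng}:
\begin{equation}\label{eq:hit}
 (Ph_x)(x)=(P^\star h^\star_x)(x)=\frac1{\mu(x)}-1,\qquad
 h^\star_z(x)=h_x(z)+\bar h(z)-\bar h(x).
\end{equation}
They imply $1/\mumin\le1+\hs$ and $h_x\le2\hs$.

Define $D^\star_t=R_t+\gamma V^\pi(S_{t+1})-V^\pi(S_t)$ and
$\beta_t=W_tD^\star_t$, so that $\E[\beta_t\mid\mathcal F_t]=0$. Put
\begin{equation}\label{eq:vstar}
 \sigma^2(x)=\E[\beta_t^2\mid S_t=x],\qquad
 v_\star=\max_j\sum_x\frac{G(j,x)^2\sigma^2(x)}{\mu(x)} .
\end{equation}
The next bound is a version of the total-variance argument of \citet{azar}.

\begin{lemma}[Total variance]\label{lem:var}
Let $\sigma_0^2(x)=\E[W_t(D_t^\star)^2\mid S_t=x]$. Then
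$|D_t^\star|\le2B$, $\sigma^2\le\varrho\sigma_0^2$ and $G\sigma_0^2\le3HB$.
Consequently,
\begin{equation}\label{eq:vbound}
 v_\star\le3\varrho HB\max_{j,x}\frac{G(j,x)}{\mu(x)}
 \le\frac{3\varrho H^3}{\mumin}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\tilde V=V^\pi-\min V^\pi\in[0,B]^d$ and
$\tilde R_t=R_t-(1-\gamma)\min V^\pi\in[-1,1]$. Then
$D_t^\star=\tilde R_t+\gamma\tilde V(S_{t+1})-\tilde V(S_t)$, so
$|D_t^\star|\le2B$. This variable is centered under $\pi$, and therefore
$\sigma_0^2\le1+2B+\gamma Q\tilde V^2-\tilde V^2$, with entrywise squares.
Apply $G$. The remaining claims follow from $W_t^2\le\varrho W_t$.
\end{proof}

\subsection{Asynchronous TD learning and visit averaging}
The \emph{standard recursion} changes only the entry at $S_t$:
\begin{equation}\label{eq:td}
 V_{t+1}(S_t)=V_t(S_t)+\eta W_t\bigl(R_t+\gamma V_t(S_{t+1})-V_t(S_t)\bigr).
\end{equation}
The \emph{lagged recursion} keeps a second table $U$, initially $V_0$. At
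time $t$ it first sets $U(S_t)\leftarrow V_t(S_t)$, and then applies
\eqref{eq:td} with $U(S_{t+1})$ in place of $V_t(S_{t+1})$. If
$\eta\varrho\le1$, both recursions stay in $[0,H]^d$.

For either one, the output is the \emph{visit average}
\begin{equation}\label{eq:avg}
 \overline V(j)=\frac1{|\mathcal T_j|}\sum_{t\in\mathcal T_j}V_t(j),
 \qquad \mathcal T_j=\{t:T_0\le t<T,\ S_t=j\},
\end{equation}
with $\overline V(j)=0$ if $\mathcal T_j$ is empty. It takes $O(d)$ memory
and $O(1)$ work per transition.

\section{Main Results}\label{sec:results}

\subsection{An instance-dependent guarantee}
For an integer $T\ge4$ and $0<\delta<1$, write
\[
 \ell=4\log\frac T\delta>5,\qquad L=\log\frac{4d}{\delta\mumin}.
\]

\begin{theorem}[Visit-averaged TD learning]\label{thm:main}
There are absolute constants $\xi_0\in(0,1/4]$ and $C_0,C_1$ with the
following property. Let Assumption~\ref{ass} hold, let $0<\xi\le\xi_0$ and
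$T_0=\lfloor\xi T\rfloor$, and suppose that
\begin{equation}\label{eq:cond}
 0<\eta\le\frac{\xi^2}{\kappa H\ell^2},\qquad
 T\ge\frac{C_0\ell}{\xi^2}\Bigl(\frac H{\eta\mumin}+\hs\Bigr).
\end{equation}
Then, with probability at least $1-\delta$, the standard recursion satisfies
\begin{equation}\label{eq:main}
 \|\overline V-V^\pi\|_\infty
 \le(1+C_1\xi)\sqrt{\frac{2v_\star L}T}+C_1\eta\kappa H\ell^2 .
\end{equation}
The same holds for the lagged recursion with $\varrho$ in place of $\kappa$
in \eqref{eq:cond} and \eqref{eq:main}.
\end{theorem}

The last-iterate bound of \citet{peng} has a noise floor of order
$H\sqrt{\varrho\eta}$. In \eqref{eq:main} the floor is linear in $\eta$,
which permits a larger step.

\begin{corollary}[Transition count]\label{cor:count}
Let $\eps,\zeta\in(0,1]$. Take $\xi=c\zeta$ for a small absolute $c$, and
$\eta=\xi^2\eps/(\kappa H\ell^2)$. Then
$\|\overline V-V^\pi\|_\infty\le\eps$ with probability at least $1-\delta$
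whenever
\[
 T\ge\max\Bigl\{\frac{(2+\zeta)v_\star L}{\eps^2},\
 \frac C{\zeta^4}\Bigl(\frac{\kappa H^2\ell^3}{\mumin\eps}+\hs\ell\Bigr)\Bigr\}.
\]
For the lagged recursion, replace $\kappa$ by $\varrho$.
\end{corollary}

With $B=H$, this step size involves no unknown model parameter. Both
statements are proved in Appendix~\ref{app:main}.

\subsection{The minimax rate for every budget}
Let $\mathcal C(H,p,\varrho,\hb)$ be the class of finite models that satisfy
Assumption~\ref{ass} with horizon $H$, ratio bound $\varrho$, $\mumin\ge p$
and $\hs\le\hb$. Let $N_\star$ be the least $T$ for which some estimator is
$\eps$-accurate in sup norm with probability $1-\delta$ on every model in the
class. Estimators may be randomized and may know the spaces, the policies and
the class. With $\alpha=1-1/\varrho$ and $1/0=\infty$, put
\[
 \mathsf D=\min\Bigl\{\frac Hp,\ \hb(1+\alpha H),\
 \frac{\hb}{(1-\alpha\hb)_+}\Bigr\}.
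\]

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $H\ge16$, $0<p\le1/3$, $0<\eps\le1$ and $0<\delta\le1/4$. For all
$\varrho\ge1$ and $\hb\ge2$,
\[
 c\Bigl(\frac{\varrho H^2\mathsf D}{\eps^2}+\hb\Bigr)\log\frac1{2\delta}
 \le N_\star\le
 \Ot\Bigl(\frac{\varrho H^2\mathsf D}{\eps^2}+\hb\Bigr).
\]
The visit average of the standard recursion attains the upper bound.
\end{theorem}

\citet[Theorem~8.3]{peng} treats the range $\hb\ge8H/p$ and the range
$\varrho\ge2$, $\hb\ge2/p$. In both, $\mathsf D=H/p$. On-policy,
$\mathsf D=\min\{H/p,\hb\}$. There is also a threshold at $\alpha\hb=1$. If
$\hb\le H$, then $\mathsf D$ is of order $\hb$ for $\alpha\hb\le1/2$, but of
order $H$ at $\alpha\hb=1$. The lower bound is proved in
Section~\ref{sec:lower} and the upper bound in Appendix~\ref{app:minimax}.

\section{Reverse-Time Analysis}\label{sec:reverse}

In Sections~\ref{sec:reverse}--\ref{sec:lag}, the trajectory
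$(e_t)_{t\in\mathbb Z}$ is two-sided and stationary, and
$\eta\varrho H\le1/4$. For an event $A$ determined by $(e_t)_{t\ge0}$ and any
initial law $\nu$, conditioning on $S_0$ gives
\begin{equation}\label{eq:density}
 \PB_\nu(A)\le\PB(A)/\mumin .
\end{equation}
Let $t^+$ and $t^-$ be the next and the previous visit to $S_t$. Let
\[
 t^\circ=(t+1)^-\le t
\]
be the last visit to $S_{t+1}$ up to time $t$. Almost surely, all three maps
are bijections of $\mathbb Z$, and $t\mapsto t^\circ$ has inverse
$u\mapsto u^+-1$.

\subsection{Two spanning-tree filtrations}
Let $\mathsf m_z$ be the law of $e_0$ given $S_1=z$. Let $\mathrm{in}_t(z)$
be the value of the first transition $e_u$, $u\ge t$, that ends at $z$. Its
time index is not recorded. The transitions $\mathrm{in}_t(z)$ with
$z\ne S_t$ form a spanning tree.

\begin{lemma}[The return transition is independent of the tree]
\label{lem:tree}
Given $S_0=x$, the transition $\mathrm{in}_0(x)$ has law $\mathsf m_x$ and is
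independent of $(\mathrm{in}_0(z))_{z\ne x}$.
\end{lemma}
\begin{proof}
Let $f=(f_z)_z$ be bounded positive functions of a transition with
$\int f_z\,d\mathsf m_z=1$. The matrix
$K_f(z,x)=\E[f_z(e_0)\ind\{S_0=x\}\mid S_1=z]$ is stochastic and irreducible.
Let $w_f(z)$ be the determinant of $I-K_f$ with row and column $z$ deleted.
By the Markov chain tree theorem, $w_f$ is positive and $w_fK_f=w_f$.
Equivalently, every row of the adjugate of $I-K_f$ equals $w_f$. By
construction, $w_f(z)$ does not depend on $f_z$.

If all $f_z$ equal one, then $K_f=P^\star$ and $w_f=w\mu$ for a scalar
$w>0$. In general put $Z_f(z)=w_f(z)/(w\mu(z))$. Then
\begin{equation}\label{eq:harm}
 \E[f_{S_1}(e_0)Z_f(S_1)\mid S_0=x]
 =\frac1{\mu(x)}\sum_z\mu(z)K_f(z,x)Z_f(z)=Z_f(x).
\end{equation}
Obtain $f^n$ from $f$ by replacing $f_z$ by $1$ for every
$z\in\{S_1,\dots,S_n\}$. The families $f^n$ and $f^{n+1}$ differ at most at
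$S_{n+1}$, so $Z_{f^{n+1}}(S_{n+1})=Z_{f^n}(S_{n+1})$. By \eqref{eq:harm},
$Z_{f^n}(S_n)\prod_{k<n}f^k_{S_{k+1}}(e_k)$ is a bounded martingale. Once
every state has been entered, it equals $\prod_zf_z(\mathrm{in}_0(z))$. Hence
\[
 \E\Bigl[\prod_zf_z(\mathrm{in}_0(z))\Bigm|S_0=x\Bigr]=Z_f(x).
\]
The right side is unchanged when $f_x$ is replaced by $1$. Every bounded
positive function is a multiple of a normalized one, so both assertions
follow.
\end{proof}

Let $\mathcal H_t$ be generated by $\mathcal F_t$ and
$(\mathrm{in}_t(z))_{z\ne S_t}$. Symmetrically, let $\mathcal G_t$ be
generated by $(e_u)_{u\ge t}$ and, for each $z\ne S_t$, the value of the last
transition out of $z$ before time $t$.

\begin{corollary}[Exact innovations]\label{cor:filt}\leavevmode
\begin{enumerate}
\item[(i)] We have $\mathcal H_t\subseteq\mathcal H_{t+1}$. The transition
$e_{t^+-1}$ is $\mathcal H_{t+1}$-measurable, and given $\mathcal H_t$ it has
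law $\mathsf m_{S_t}$.
\item[(ii)] We have $\mathcal G_t\subseteq\mathcal G_{t-1}$. The transition
$e_{t^-}$ is $\mathcal G_{t-1}$-measurable, and given $\mathcal G_t$ it has
the law of a fresh behavior transition from $S_t$.
\end{enumerate}
\end{corollary}
\begin{proof}
For every $z$, the transition $\mathrm{in}_t(z)$ equals $e_t$ if $z=S_{t+1}$,
and equals $\mathrm{in}_{t+1}(z)$ otherwise. This gives the measurability
claims in (i), because $e_{t^+-1}=\mathrm{in}_t(S_t)$. The conditional law
follows from the Markov property and Lemma~\ref{lem:tree}.

Past and future transitions are independent given $S_t$. The reversed
sequence of transitions is therefore a stationary marked Markov chain with
state kernel $P^\star$. The proof of (i) applies to any such chain, and for
this one it gives (ii).
\end{proof}

\subsection{A particle on the time axis}
Given the trajectory, start a particle at index $t$. Whenever it is at an
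index $u^+$, it independently
\[
 \begin{cases}
 \text{moves to }u&\text{with probability }1-\eta W_u,\\
 \text{moves to }u^\circ&\text{with probability }\eta\gamma W_u,\\
 \text{is killed at }u&\text{with probability }\eta W_u/H.
 \end{cases}
\]
Let $p_{t,u}$ be the probability, given the trajectory, that it visits $u$.
Thus $p_{t,t}=1$, and $p_{t,u}=0$ for $u>t$. The number $p_{t,u}$ depends
only on the trajectory between times $u$ and $t$. The particle is killed at
most once, so
\begin{equation}\label{eq:budget}
 \sum_u\eta W_up_{t,u^+}\le H .
\end{equation}

Call an index $u$ \emph{initial} if $u^-<0$. Let $q_t$ be the probability,
given the trajectory, that the particle visits an initial index. Suppose a
sequence $z$ satisfies
\begin{equation}\label{eq:rec}
 z_{u^+}=(1-\eta W_u)z_u+\eta\gamma W_uz_{u^\circ}+\eta n_u\qquad(u\ge0).
\end{equation}
Conditioning on the first move and inducting on $t$ gives
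\begin{equation}\label{eq:rep}
 \Bigl|z_t-\eta\sum_{u\ge0}p_{t,u^+}n_u\Bigr|
 \le q_t\sup_{u\text{ initial}}|z_u|.
\end{equation}

Run the lagged recursion from $V_0=V^\pi$. Put
$\hD_t=V_t(S_t)-V^\pi(S_t)$ for $t\ge0$, and $\hD_t=0$ for $t<0$. At time
$u$, the value $U(S_{u+1})$ is the one stored at time $u^\circ$, or the
initial value if $u^\circ<0$. Hence $\hD$ solves \eqref{eq:rec} with
$n_u=\beta_u$ and vanishes at initial indices. The particle visits at most
one nonnegative initial index, so
\begin{equation}\label{eq:mart}
 \hD_t=\eta\sum_{u\ge0}p_{t,u^+}\beta_u,\qquad
 |\hD_t-M_t|\le2\eta\varrho B,\qquad
 M_t:=\eta\sum_{u=0}^tp_{t,u}\beta_{u^-}.
\end{equation}
By Corollary~\ref{cor:filt}(ii), the summands of $M_t$, in decreasing order
of $u$, are martingale differences with conditional variances
$\eta^2p_{t,u}^2\sigma^2(S_u)$.

Now average over the trajectory as well. The indices
$t=\tau_0>\tau_1>\cdots$ visited by the particle are stopping times for the
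reversed chain and the particle's own randomness. By the strong Markov
property and Corollary~\ref{cor:filt}(ii), each $e_{\tau_n^-}$ is a fresh
transition from $S_{\tau_n}$. Since $S_{u^\circ}=S_{u+1}$, it follows that
\begin{equation}\label{eq:chain}
 (S_{\tau_n})_n\text{ is a killed Markov chain with kernel }
 (1-\eta)I+\eta\gamma Q\text{ and Green matrix }G/\eta .
\end{equation}

\subsection{Energy bounds}
\begin{lemma}[Energy along the particle]\label{lem:energy}
For each $t\ge0$ there is an event $\mathcal E_t$, of probability at least
$1-8e^{-\ell}$, on which
\begin{gather}
 \eta\sum_up_{t,u}\sigma^2(S_u)\le12\varrho HB\ell,\qquad
 \eta\sum_up_{t,u^+}W_u(D_u^\star)^2\le12HB\ell,\label{eq:en1}\\
 \eta\sum_up_{t,u^+}|W_u-1|\le8\bigl(1+(\varrho-1)H\bigr)\ell,\qquad
 |\hD_t|\le C\ell\sqrt{\eta\varrho HB}.\label{eq:en2}
\end{gather}
\end{lemma}
\begin{proof}
Let $F\ge0$ be a function of a transition and
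$\bar F(x)=\E[F(e_0)\mid S_0=x]$. Suppose $\eta F\le K$ and $G\bar F\le K$.
The transitions $e_{\tau_n^-}$ form a killed Markov chain. By
\eqref{eq:chain}, the sum $A=\eta\sum_nF(e_{\tau_n^-})$ has mean at most $2K$
from every state of that chain. Ordering the indices in $A^k$ and
conditioning successively (Khasminskii's argument) gives
$\E A^k\le k!(2K)^k$. Thus $\E e^{A/(4K)}\le2$.

The conditional mean of $A$ given the trajectory is
$\eta\sum_up_{t,u^+}F(e_u)$. By Jensen's and Markov's inequalities, it
exceeds $4K\ell$ with probability at most $2e^{-\ell}$. Apply this with
\[
 (F,K)=\bigl(\sigma^2(S),\,3\varrho HB\bigr),\quad
 \bigl(W(D^\star)^2,\,3HB\bigr),\quad
 \bigl(|W-1|,\,2+2(\varrho-1)H\bigr).
\]
The first two pairs are admissible by Lemma~\ref{lem:var}. The third is
admissible because $\E|W-1|=2\E(W-1)_+\le2(\varrho-1)$ at every state.

When the first bound holds, $M_t$ has predictable variation at most
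$12\eta\varrho HB\ell$. Its increments are at most
$2\eta\varrho B\le2\sqrt{\eta\varrho HB}$. Freedman's inequality
\eqref{eq:freedman} and \eqref{eq:mart} give the last bound.
\end{proof}

\section{The Influence of a Single Transition}\label{sec:influence}

To reach the variance \eqref{eq:vstar}, a sample at $x$ should enter the
estimate at $j$ with weight about $G(j,x)/(\mu(x)T)$. We show that the random
weights are unlikely to be much larger. No hitting or mixing time appears in
this estimate.

For $0<\xi\le1/4$, enlarge the discount slightly and define
\begin{gather*}
 \tilde\gamma=\frac\gamma{1-\xi/H},\qquad
 \tilde G=(I-\tilde\gamma Q)^{-1},\qquad
 \lambda_j(x)=\frac{\tilde G(j,x)}{\mu(x)},\\
 \Lambda=\frac H{(1-\xi)\mumin},\qquad
 K=\frac{9\eta\varrho\Lambda\ell}\xi .
\end{gather*}
We have $\tilde\gamma-\gamma\le\xi/H$, so $1-\tilde\gamma\ge(1-\xi)/H$. The
identity $\tilde G=(I+(\tilde\gamma-\gamma)\tilde GQ)G$ then writes each row
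of $\tilde G$ as a nonnegative combination of rows of $G$, with total weight
at most $1/(1-\xi)$. By the triangle inequality,
\begin{equation}\label{eq:lambda}
 \lambda_j\le\Lambda,\qquad
 \sum_x\mu(x)\lambda_j(x)^2\sigma^2(x)\le\frac{v_\star}{(1-\xi)^2}.
\end{equation}

\begin{proposition}[Influence bound]\label{prop:infl}
Suppose $\eta\varrho H\ell\le\xi^2/5$. For each state $j$ and index $u$, with
probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:infl}
 \frac\eta{\mu(j)}\sum_{t\ge u}\ind\{S_t=j\}\,p_{t,u}
 \le\frac{(1+2\xi)\lambda_j(S_u)+K}{1-\xi}.
\end{equation}
\end{proposition}

\begin{proof}
By stationarity take $u=0$, and condition on $S_0$. Write
$\lambda=\lambda_j$ and $\psi_t=p_{t,0}\in[0,1]$. The sequence $\psi$ is
$\mathcal F_t$-adapted and solves \eqref{eq:rec} with $n=0$. It equals $1$ at
index $0$ and vanishes at every other initial index. Set
\[
 \varphi(x)=x+\xi x^2,\quad
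 \Psi_{\max}=(1+2\xi)\lambda(S_0)+K,\quad
 \theta=\frac{2\ell}{\xi\lambda(S_0)+K},\quad
 \omega=\theta\eta\varrho\Psi_{\max}.
\]
Since $\theta\le2\ell/K$ and $\theta\Psi_{\max}\le3\ell/\xi$, we have
\begin{equation}\label{eq:theta}
 \theta(1+2\xi)^2\eta\varrho\Lambda\le\frac\xi2,\qquad
 \frac{3\omega}2\le\frac\xi H .
\end{equation}

\paragraph{A convex potential.}
Let $t(z)$ be the first visit to $z$ at or after time $t$, and put
$\Psi_t=\sum_z\lambda(z)\varphi(\psi_{t(z)})$. Then
$\Psi_0=(1+\xi)\lambda(S_0)$. Define the nonnegative quantities
\begin{align*}
 X_t&=\eta W_t\lambda(S_t)\varphi(\gamma\psi_{t^\circ}),&
 Y_t&=\eta\lambda(S_t)\varphi(\psi_t),\\
 E_t&=\eta W_t\lambda(S_t)(\gamma\psi_{t^\circ}-\psi_t)^2,&
 J_t&=\eta\ind\{S_t=j\}\varphi(\psi_t)/\mu(j).
\end{align*}
From $\Psi_t$ to $\Psi_{t+1}$, the only change is that $\psi_t$ is replaced
by $\psi_{t^+}$. Since $\varphi$ is quadratic,
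\[
 \Psi_{t+1}-\Psi_t=X_t-W_tY_t-\xi(1-\eta W_t)E_t
 \le X_t-W_tY_t-\tfrac\xi2E_t .
\]
On $[0,1]$ the function $\varphi$ is $(1+2\xi)$-Lipschitz, so
\eqref{eq:theta} gives $\theta(X_t-W_tY_t)^2\le\frac\xi2E_t$. Moreover,
\[
 X_t-\theta^{-1}\log(1+\theta X_t)\le\tfrac\theta2X_t^2
 \le\theta(X_t-W_tY_t)^2+\theta(W_tY_t)^2 .
\]
Combining these inequalities,
\begin{equation}\label{eq:drift}
 \Psi_{t+1}-\Psi_t\le\theta^{-1}\log(1+\theta X_t)-W_tY_t+\theta(W_tY_t)^2 .
\end{equation}

\paragraph{Two supermartingales.}
The variable $X_{t^+-1}$ is the product of $\eta\varphi(\gamma\psi_t)$ and
the function $W\lambda(S)$ evaluated at the transition $e_{t^+-1}$. The mean
of that function under $\mathsf m_z$ is
\[
 \frac1{\mu(z)}\sum_x\tilde G(j,x)Q(x,z)
 =\frac1{\tilde\gamma}\Bigl(\lambda(z)-\frac{\ind\{z=j\}}{\mu(j)}\Bigr).
\]
Corollary~\ref{cor:filt}(i) and $\varphi(\gamma x)\le\gamma\varphi(x)$ give
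$\E[X_{t^+-1}\mid\mathcal H_t]\le(1-\xi/H)(Y_t-J_t)$. Therefore
\[
 \prod_{0\le t<n}(1+\theta X_{t^+-1})\,e^{-\theta(1-\xi/H)(Y_t-J_t)}
\]
is an $\mathcal H_n$-supermartingale. Next, $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
and $\E[W_t^2\mid\mathcal F_t]\le\varrho$. Hence
$\exp\sum_{0\le t<n}(\theta Y_t-\theta W_tY_t-\theta^2\varrho Y_t^2/2)$ is an
$\mathcal F_n$-supermartingale.

By Ville's maximal inequality, both stay below $e^\ell$ for all $n$, except
with probability $2e^{-\ell}$. If $0\le t<n$ and $X_t\ne0$, then
$0\le t^\circ<n$. So the factor $1+\theta X_t$ occurs in the first product,
at position $t^\circ$. Consequently, for all $n$, with sums over $0\le t<n$,
\begin{align}
 \theta^{-1}\sum\log(1+\theta X_t)
 &\le(1-\xi/H)\sum(Y_t-J_t)+\ell/\theta,\label{eq:gain}\\
 \sum W_tY_t&\ge\sum(Y_t-\theta\varrho Y_t^2/2)-\ell/\theta.\label{eq:loss}
\end{align}

\paragraph{Close the bound by induction.}
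Suppose $\Psi_t\le\Psi_{\max}$ for $0\le t<n$. Then $Y_t\le\eta\Psi_{\max}$,
so $\theta W_tY_t\le\theta\varrho Y_t\le\omega$. Sum \eqref{eq:drift} and
apply \eqref{eq:gain} and \eqref{eq:loss}:
\[
 \Psi_n\le\Psi_0+\frac{2\ell}\theta+\Bigl(1-\frac\xi H\Bigr)\sum(Y_t-J_t)
 -(1-\omega)\Bigl(1-\frac\omega2\Bigr)\sum Y_t .
\]
By \eqref{eq:theta}, the total coefficient of $\sum Y_t$ is nonpositive. Also
$\Psi_0+2\ell/\theta=\Psi_{\max}$. Hence
$\Psi_n+(1-\xi)\sum J_t\le\Psi_{\max}$, which continues the induction. Let
$n\to\infty$, and use $\Psi_n\ge0$ and $\varphi(x)\ge x$.
\end{proof}

\section{Removing the Lag}\label{sec:lag}

Run the standard recursion from $V_0=V^\pi$. Put
$\Delta_t=V_t(S_t)-V^\pi(S_t)$ for $t\ge0$, and $\Delta_t=0$ for $t<0$. Its
bootstrap value differs from the lagged one by a single increment. Summing
the absolute values of these increments gives a discrepancy of order
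$\eta\varrho BH$, which can be $\eta H^2$ on-policy. The next proposition
finds the cancellation that reduces this to about $\eta H$.

\begin{proposition}[Comparison of the two recursions]\label{prop:lag}
There is an absolute $\xi_0>0$ such that, if $\eta\kappa H\ell^2\le\xi_0^2$,
then almost surely on $\bigcap_{0\le t<T}\mathcal E_t$,
\[
 |\Delta_t-\hD_t|\le C\eta\kappa H\ell^2\qquad(0\le t<T).
\]
\end{proposition}

\begin{proof}
For small $\xi_0$, \eqref{eq:en2} gives $|\hD_t|\le\sqrt B$ for all $t<T$.
Fix $t<T$ and assume inductively that $|\Delta_u|\le2\sqrt B$ for all $u<t$.
We prove the claim at $t$ with a constant $C$ that does not depend on
$\xi_0$. Choosing $C\xi_0^2\le1$ then gives $|\Delta_t|\le2\sqrt B$ and
completes the induction.

\paragraph{An exact formula for the difference.}
For $u\ge0$ let $D_u=R_u+\gamma V_u(S_{u+1})-V_u(S_u)$. The entry read at
time $u$ has error $\Delta_{u^\circ}+\iota_u$. Here
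$\iota_u=\eta W_{u^\circ}D_{u^\circ}$ if $0\le u^\circ<u$, and $\iota_u=0$
otherwise. Thus
\begin{equation}\label{eq:D}
 D_u=D_u^\star+\gamma\Delta_{u^\circ}+\gamma\iota_u-\Delta_u,\qquad
 \Delta_{u^+}=\Delta_u+\eta W_uD_u .
\end{equation}
Since $|D_u|\le H$, we have $|\iota_u|\le1$. It follows that
$|D_u-D_u^\star|\le5\sqrt B$ and $|D_u|\le7B$ for $0\le u<t$.

For $u\in\mathbb Z$ define
\[
 a_u=p_{t,u^+},\qquad a'_u=a_{u^+-1},\qquad
 f_u=\eta W_ua_u,\qquad g_u=\gamma f_{u^+-1}.
\]
All four vanish for $u\ge t$, and $\sum g_u\le\sum f_u\le H$ by
\eqref{eq:budget}. The sequence $\Delta-\hD$ solves \eqref{eq:rec} with
$n_u=\gamma W_u\iota_u$ and vanishes at initial indices. Apply
\eqref{eq:rep} and reindex by $u^\circ$:
\begin{equation}\label{eq:diff}
 \Delta_t-\hD_t=\gamma\sum_{u\ge0}f_u\iota_u
 =\eta\sum_{u\ge0}g_uW_uD_u\ind\{S_{u+1}\ne S_u\}.
\end{equation}
Its absolute value is at most $7\eta\varrho BH$. This settles the case
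$\varrho\ge2$, where $\varrho B\le2\kappa$.

Assume now that $\varrho\le2$. If $S_{u+1}=S_u$, then
$|D_u|=|R_u-V_u(S_u)/H|\le1$. Dropping the indicator in \eqref{eq:diff}
therefore costs at most $2\eta H$, and it remains to show
\begin{equation}\label{eq:goal}
 \Bigl|\sum_{u\ge0}g_uW_uD_u\Bigr|\le C\kappa H\ell^2 .
\end{equation}

\paragraph{Entropy dissipation.}
Put $\mathcal W=1+\eta\sum_ua_u|W_u-1|$. By \eqref{eq:en2} and $B\le H$,
\begin{equation}\label{eq:W}
 B\mathcal W\le C\kappa H\ell .
\end{equation}
Listing the ways in which the particle can reach $u$ gives
$p_{t,u}=\ind\{u=t\}+a_u-f_u+g_u$. Also, because $(1-\gamma)\sum f_u\le1$,
\begin{equation}\label{eq:fg}
 1+\sum_u\bigl(|f_u-\eta a_u|+|g_u-\eta a_u'|\bigr)\le2\mathcal W .
\end{equation}
Hence $\sum_u|p_{t,u}-(1-\eta)a_u-\eta a_u'|\le2\mathcal W$.

The three sequences $(p_{t,u})_u$, $(a_u)$ and $(a'_u)$ are rearrangements of
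one another. They are almost surely summable, by \eqref{eq:chain}. Let
$\phi(x)=\int_0^x\log(1+Ty)\,dy$, which is $\ell$-Lipschitz on $[0,1]$. Then
\begin{multline*}
 \sum_u\bigl[(1-\eta)\phi(a_u)+\eta\phi(a'_u)-\phi((1-\eta)a_u+\eta a'_u)\bigr]\\
 =\sum_u\bigl[\phi(p_{t,u})-\phi((1-\eta)a_u+\eta a'_u)\bigr]\le2\mathcal W\ell .
\end{multline*}
Since $\phi''(x)=1/(x+1/T)$, each bracket on the left is at least
$\eta(1-\eta)k_u/2$, with $k_u$ as follows. Thus
\begin{equation}\label{eq:entropy}
 \eta\sum_uk_u\le8\mathcal W\ell,\qquad
 k_u:=\frac{(a_u-a'_u)^2}{\max\{a_u,a_u'\}+1/T}.
\end{equation}

\paragraph{Exchange $g$ for $f$.}
Let $|x_u|\le14B$ for $0\le u<t$. In the rest of the proof, sums run over
this range. From $(a_u-a'_u)^2\le k_u(a_u+1/T+|a_u-a_u'|)$ we get
$|a_u-a'_u|\le k_u+\sqrt{k_u(a_u+1/T)}$. Consequently
\[
 |a_u-a_u'|\,|x_u|\le15Bk_u+(a_u+1/T)x_u^2/B .
\]
Moreover, $\eta\sum(a_u+1/T)x_u^2\le\sum f_ux_u^2+(14B)^2\mathcal W$. Together
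with \eqref{eq:W}--\eqref{eq:entropy}, this yields
\begin{equation}\label{eq:exchange}
 \sum|g_u-f_u|\,|x_u|\le C\kappa H\ell^2+\frac1B\sum f_ux_u^2 .
\end{equation}
We apply \eqref{eq:exchange} to $x_u=W_uD_u$ and to $x_u=\Delta_u$. In both
cases $\sum f_ux_u^2\le CHB\ell$. For the first, use
$|D_u-D_u^\star|\le5\sqrt B$ and \eqref{eq:en1}. For the second, use the
induction hypothesis.

The first application, with $\sum f_u|W_u-1||D_u|\le14B\mathcal W$, shows
that $\sum g_uW_uD_u$ is within $C\kappa H\ell^2$ of $\sum f_uD_u$. Since
$\Delta$ vanishes at negative indices, \eqref{eq:D} and \eqref{eq:mart} give
\[
 \sum f_uD_u=\hD_t+\gamma\sum f_u\iota_u+\sum(g_u-f_u)\Delta_u .
\]
The first two terms have absolute value at most $H$ each. The second
application of \eqref{eq:exchange} bounds the third by $C\kappa H\ell^2$.
This proves \eqref{eq:goal}.
\end{proof}

\section{Forgetting the Initialization}\label{sec:forget}

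\begin{proposition}[Forgetting]\label{prop:forget}
Assume the conditions of Theorem~\ref{thm:main} for either recursion. Under
any initial law, with probability at least $1-\delta/4$, the values
$V_t(S_t)$ in the runs started from $V_0$ and from $V^\pi$ differ by at most
$\eta H$ for all $T_0\le t<T$.
\end{proposition}

\begin{proof}
Put $m=H/(\eta\mumin)+\hs$. Condition \eqref{eq:cond} gives
$T_0\ge C_0m\ell$. It also shows that $d$, $1/\mumin$ and $1/\eta$ are at
most $T$.

\paragraph{Standard recursion.}
\citet[Proposition~6.5]{peng} proves the following. Let
$\eta\varrho H\le1/4$, $\eps'\in(0,1]$ and $\delta'\in(0,1)$. Under any
initial law, with probability at least $1-\delta'/2$, any two runs of
\eqref{eq:td} started in $[0,H]^d$ are within $\eps'/2$ in sup norm at all
times
$t\ge\lceil8m\rceil\lceil\log_2(4dH/(\delta'\eps'\mumin))\rceil$. Take
$\eps'=\eta H$ and $\delta'=\delta/2$. For large $C_0$, this threshold is at
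most $T_0$.

\paragraph{Lagged recursion.}
By \eqref{eq:rep}, the difference is at most $Hq_t$. Work in stationarity,
and let the lifetime of the particle be $t$ minus the index at which it is
killed. A particle that visits an initial index has lifetime greater than
$t$. We bound the mean lifetime by Peng's compensation argument.

A move from state $x$ uses one reverse return time. If the particle jumps to
state $z$, it also uses the reverse hitting time of $z$ from $x$. By
\eqref{eq:hit} and $Q\le\varrho P$, the mean duration of the move is
\[
 \frac1{\mu(x)}+\eta\gamma\sum_zQ(x,z)h_z^\star(x)
 \le\frac{1+\eta\varrho}{\mu(x)}+\eta\gamma\bigl((Q-I)\bar h\bigr)(x).
\]
Apply the Green matrix $G/\eta$ from \eqref{eq:chain}. Since
$\gamma G(Q-I)\bar h=(1-\gamma)G\bar h-\bar h\le\hs$, the mean lifetime is at
most $2H/(\eta\mumin)+\hs$.

At any deterministic reverse time, the move in progress ends after a further
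conditional mean time of at most $1+2\hs$. The conditional mean of the
remaining lifetime is thus at most $3m$. Markov's inequality, applied on
successive blocks, gives $\E q_t\le2^{-\lfloor t/\lceil6m\rceil\rfloor}$. For
large $C_0$ this is at most $e^{-\ell}$ when $t\ge T_0$. By
\eqref{eq:density} and a union bound, $q_t>\eta$ for some $T_0\le t<T$ with
probability at most $Te^{-\ell}/(\eta\mumin)\le T^3e^{-\ell}\le\delta/4$.
\end{proof}

\section{Lower Bounds and the Scope of Optimality}\label{sec:lower}

\subsection{The leading constant}
The next statement follows from the classical local asymptotic argument
\citep{vdv}; \citet{khamaru} use that argument for a generative model. Taking
one action covers all Markov reward processes. Let $\Phi$ be the standard
normal distribution function and $z_\delta=\Phi^{-1}(1-\delta)$.

\begin{proposition}[Local lower bound]\label{prop:local}
Fix a model with deterministic $\pi$ and $v_\star>0$. Let $0<\delta<1/2$ and
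$0<a<z_\delta^2$. For all small $\eps$ there are two models, whose kernels
have densities $1+O(\eps)$ with respect to $\mathcal P$, such that no
estimator using $T=\lfloor av_\star/\eps^2\rfloor$ transitions is
$\eps$-accurate with probability $1-\delta$ in both.
\end{proposition}
\begin{proof}
Let $j$ attain the maximum in \eqref{eq:vstar}. Put $\lambda=G(j,\cdot)/\mu$
and $F(e_t)=\lambda(S_t)\beta_t$. Since $\pi$ is deterministic, $F$ is
centered given $(S_t,A_t)$. So $\mathcal P_\theta=(1+\theta F)\mathcal P$ is
a kernel for small $|\theta|$. Under it, $V^\pi$ has Bellman residual
$\theta\lambda\sigma^2$, and hence
$V_\theta(j)=V^\pi(j)+\theta v_\star+O(\theta^2)$.

Choose $k>1$ with $s:=k\sqrt a<z_\delta$, and let $\theta=k\eps/v_\star$. For
small $\eps$, the values in the models $\pm\theta$ are more than $2\eps$
apart. Let $L_\pm$ be their likelihood ratios with respect to the given
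model. The stationary second moment of $F$ is $v_\star$. By the ergodic
theorem and the martingale central limit theorem, $(\log L_+,\log L_-)$
converges in law to $(sZ-s^2/2,-sZ-s^2/2)$, with $Z$ standard normal. The two
failure probabilities of any estimator sum to at least $\E\min\{L_+,L_-\}$.
The lower limit of this expectation is at least
$\E e^{-s|Z|-s^2/2}=2\Phi(-s)>2\delta$.
\end{proof}

The parameters of the two models converge to those of the given one, and
$z_\delta^2\sim2\log(1/\delta)$. So Corollary~\ref{cor:count} is sharp,
including the constant $2$, when $\eps\to0$ and then $\delta\to0$.

\subsection{Minimax lower bound for every budget}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
As in \citet[Section~8]{peng}, a non-target action serves to refresh the
behavior chain. Set
\[
 q=\max\Bigl\{\frac1H,\ \varrho\Bigl(\frac1\hb-\alpha\Bigr)\Bigr\},\qquad
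 w=\frac q\varrho+\alpha,\qquad
 k=\max\Bigl\{\frac1{\hb w},\ 3p\Bigr\}.
\]
Since $\varrho(1/\hb-\alpha)=1-\varrho(1-1/\hb)\le1/\hb$, we have $q\le1/2$.
Also $w\ge1/\hb$, so $k\le1$. If $q>1/H$, then $w=1/\hb$ and $k=1$.

Take states $\{0,1\}$, reward $R_t=S_t$, and $S_0=0$. The target policy
always plays action $1$, and the behavior policy plays it with probability
$1/\varrho$. Action $1$ moves $0\to1$ with probability $kq$, and $1\to0$ with
probability $q(1+\theta)$, where $\theta\in[0,1]$. Action $0$ moves $0\to1$
with probability $k$, and $1\to0$ surely. Then $P(0,1)=kw\ge1/\hb$ and
$w\le P(1,0)\le2w$. The chain is reversible, with $\hs\le\hb$ and
$\mumin\ge k/3\ge p$. So every such model lies in the class.

\paragraph{The statistical term.}
Solving the Bellman equation gives
\[
 V_\theta(1)=\frac H{1+r(1+\theta)},\qquad
 r=\frac{\gamma q}{1/H+\gamma kq}.
\]
Either $q=1/H$, or $q>1/H$ and $k=1$. In both cases $1/3\le r\le1$. For
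$\theta=16\eps/H$,
\[
 V_0(1)-V_\theta(1)\ge\frac{H\theta r}{(1+r)(1+2r)}
 \ge\frac{3H\theta}{20}>2\eps .
\]
Exits from state $1$ never outnumber entrances. The expected number of times
$t<T$ with $S_t=1$ is therefore at most $kT$. At such a time, action $1$ is
played with probability $1/\varrho$. It contributes relative entropy at most
$(q\theta)^2/(q(1-q))\le2q\theta^2$. By the chain rule, the path law of model
$\theta$ has relative entropy at most $2kq\theta^2T/\varrho$ with respect to
that of model $0$. Accuracy in both models forces this to be at least
$(1-2\delta)\log\frac{1-\delta}\delta\ge\frac12\log\frac1{2\delta}$. Hence
\[
 T\ge\frac{\varrho H^2}{1024\,kq\,\eps^2}\log\frac1{2\delta}.
\]
We check that $1/(kq)\ge\mathsf D/3$. If $q=1/H$, then
$1/(kq)=\min\{\hb(1-\alpha+\alpha H),H/(3p)\}$, and
$1-\alpha+\alpha H\ge(1+\alpha H)/2$. If $q>1/H$, then $\alpha<1/\hb\le1/2$,
so $\varrho<2$ and $1/(kq)=\hb/(\varrho(1-\alpha\hb))\ge\mathsf D/2$.

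\paragraph{The coverage term.}
If $\hb\le H$, then $\hb\le\mathsf D$ and the statistical term dominates.
Otherwise we use the obstruction of \citet[Proposition~8.1]{peng}. Take one
action and two states that switch with probability $1/\hb$, and start at
state $0$. The reward is $0$ there, and is either $0$ or $1$ at the other
state. The two value functions are at least $H/2>2\eps$ apart. The data agree
until the first switch, so $2\delta\ge(1-1/\hb)^T\ge e^{-2T/\hb}$. Averaging
the two lower bounds finishes the proof.
\end{proof}

\subsection{The last iterate does not attain the new rate}
Let $H\ge16$ and $0<\eps\le1$, and let $m\ge1+H\log(H/\eps)$ be an integer.
Consider two directed cycles of length $m$ that share one state $o$. There is
one action. The chain starts at $o$, chooses a cycle by a fair coin, and
follows it back to $o$. The reward is $1$ at the states of the first cycle
other than $o$, and $0$ elsewhere. Here $\mumin=1/(2m)$ and $\hs\le3m$. By
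Theorem~\ref{thm:minimax}, the visit average needs $\Ot(mH^2/\eps^2)$
transitions.

\begin{proposition}[A factor-$H$ separation]\label{prop:last}
In this model, let $\eta\in(0,1]$ and $T$ be arbitrary. Suppose the iterate
$V_T$ of \eqref{eq:td} is $\eps$-accurate with probability at least $0.95$,
both from $V_0=0$ and from $V_0=H\ind$. Then $T\ge mH^3/(6144\,\eps^2)$.
\end{proposition}
\begin{proof}
With probability at least $0.9$, both runs are accurate on the same
trajectory. By monotonicity, so is the run from $V^\pi$. Let
$n=\lceil T/m\rceil$ be the number of updates at $o$.

The difference of the two extreme runs starts at $H\ind$ and follows
\eqref{eq:td} without rewards. In one tour, each state is updated at most
once, and only the final update reads an entry changed in that tour. So the
smallest entry keeps at least a fraction $(1-\eta/H)^2$ of its value per
tour. Thus $1-2n\eta/H\le2\eps/H\le1/8$, which gives $n\eta\ge H/3$.

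In the run from $V^\pi$, noise enters only at $o$. By induction, a state $i$
steps before $o$ always has error at most $\gamma^iH$. The successors of $o$
therefore have error at most $\gamma^{m-1}H\le\eps$. So the error at $o$ at
time $T$ is within $\eps$ of
\[
 X=s\sum_{i<n}\eta(1-\eta)^i\chi_i,\qquad
 s=\tfrac12\gamma H(1-\gamma^{m-1})\ge H/4,
\]
where the $\chi_i$ are independent fair signs. Hence
$\PB(|X|\le2\eps)\ge0.9$.

Since $n\eta\ge1$, we have $\E X^2\ge\eta H^2/64$. Also
$\E X^4\le3(\E X^2)^2$, so the Paley--Zygmund inequality gives
$\PB(X^2>\E X^2/4)\ge3/16>0.1$. It follows that $\E X^2\le16\eps^2$ and
$\eta\le1024\eps^2/H^2$. Then $n\ge H^3/(3072\,\eps^2)$. Finally $n\ge2$, so
$T\ge nm/2$.
\end{proof}

\section{Discussion}

With a larger step and a visit average, ordinary TD learning pays the
variance of the given model in its leading term, while the hitting time stays
additive. Its worst case is the minimax rate for every coverage, ratio and
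hitting-time budget. Proposition~\ref{prop:last} shows that the gain cannot
come from a finer analysis of the constant-step last iterate.

Three limitations remain. We do not prove that the $1/\eps$ term in
\eqref{eq:new} is necessary. For randomized target policies, $v_\star$
includes the variance due to sampling actions, and we claim minimax but not
local optimality. Finally, the guarantee is for a budget $T$ fixed in advance.

\appendix

\section{Two Concentration Bounds}

We use the inequality of \citet{freedman} in the following form. Let $M$ be a
finite sum of martingale differences bounded by $a$, with predictable
variation $\langle M\rangle$. For $w,x>0$,
\begin{equation}\label{eq:freedman}
 \PB\bigl(|M|>\sqrt{2wx}+\tfrac23ax,\ \langle M\rangle\le w\bigr)\le2e^{-x}.
\end{equation}

\begin{lemma}[Visit counts]\label{lem:occ}
Let $N$ be the number of visits of the stationary chain to $x$ in a fixed
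interval of $n$ times. For $0<\xi\le1$,
\[
 \PB\bigl(|N-n\mu(x)|>\xi n\mu(x)\bigr)\le6e^{-\xi^2n/(8\hs)}.
\]
\end{lemma}
\begin{proof}
Read the interval backward, as a $P^\star$-chain $X_0,X_1,\dots$. For
$|\theta|\le1/(2\hs)$, the function $\phi=1+\theta h^\star_x$ takes values in
$[1/2,3/2]$. Let $F=\ind_x/\mu(x)-1$. By \eqref{eq:hit},
$P^\star h_x^\star=h_x^\star+F$. Since $\phi(x)=1$,
\[
 \frac{P^\star\phi}\phi=1+\theta F+\frac{\theta^2h^\star_x}\phi
 \le e^{\theta F+2\theta^2\hs}.
\]
Thus $\phi(X_n)\exp(-\theta\sum_{i<n}F(X_i)-2n\theta^2\hs)$ is a
supermartingale, and $\E e^{-\theta(N/\mu(x)-n)}\le3e^{2n\theta^2\hs}$. Apply
Markov's inequality with $\theta=\pm\xi/(4\hs)$.
\end{proof}

\section{Proof of the Instance-Dependent Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First take a stationary trajectory and $V_0=V^\pi$. For either recursion,
\eqref{eq:cond} with large $C_0$ implies
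\begin{equation}\label{eq:conseq}
 \eta\varrho H\ell\le\frac{\xi^2}5,\qquad
 \Lambda\le\frac{\xi^2\eta T}{9\ell},\qquad
 K\le\min\{\Lambda,\ \eta^2\varrho T\},\qquad
 T\ge\frac{88}{\mumin},\qquad L\le\ell .
\end{equation}

\paragraph{A good event.}
Let $\mathcal E$ be the event on which the following all hold:
$\mathcal E_t$ for $0\le t<T$; the bound \eqref{eq:infl} for all $j$ and
$0\le u<T$; and, on each of $[0,T)$ and $[T_0,T)$, every visit count is
within a factor $1\pm\xi$ of its mean. By Lemma~\ref{lem:energy},
Proposition~\ref{prop:infl} and Lemma~\ref{lem:occ},
\[
 \PB(\mathcal E^c)\le(8T+2dT+12d)e^{-\ell}\le22T^2e^{-\ell}\le\delta\mumin/4 .
\]

\paragraph{The average as one martingale.}
Fix $j$. Exchanging the order of summation in \eqref{eq:mart} gives
\begin{equation}\label{eq:sum}
 \frac1{\mu(j)}\sum_{t\in\mathcal T_j}M_t=\sum_{u=0}^{T-1}I_u\beta_{u^-},
 \qquad I_u=\frac\eta{\mu(j)}\sum_{t\in\mathcal T_j}p_{t,u}.
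\end{equation}
Each $I_u$ depends only on the trajectory from time $u$ on, so it is
$\mathcal G_u$-measurable. Let $\tilde I_u$ be the minimum of $I_u$ and the
right side of \eqref{eq:infl}. It is also $\mathcal G_u$-measurable, and it
equals $I_u$ on $\mathcal E$. By Corollary~\ref{cor:filt}(ii),
$\sum_u\tilde I_u\beta_{u^-}$ is a sum of reverse martingale differences. By
\eqref{eq:conseq}, they are bounded by
$C\Lambda\varrho H\le C\eta\varrho HT/\ell$.

If $0\le x\le y+k$ with $y,k\ge0$, then $x^2\le y^2+2kx$. On $\mathcal E$,
the predictable variation is therefore at most
\[
 \Bigl(\frac{1+2\xi}{1-\xi}\Bigr)^2\sum_{u=0}^{T-1}\lambda_j(S_u)^2\sigma^2(S_u)
 +\frac{2K}{1-\xi}\sum_{u=0}^{T-1}I_u\sigma^2(S_u).
\]
The visit counts and \eqref{eq:lambda} bound the first sum by
$(1+\xi)Tv_\star/(1-\xi)^2$. By \eqref{eq:en1}, the second sum is at most
$12\varrho HB\ell\,|\mathcal T_j|/\mu(j)\le15\varrho H^2\ell T$. With
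$K\le\eta^2\varrho T$, the predictable variation on $\mathcal E$ is at most
\[
 (1+C\xi)^2Tv_\star+C(\eta\varrho HT)^2\ell .
\]

Apply \eqref{eq:freedman} with $x=L$, and take a union bound over $j$. This
costs probability $2de^{-L}=\delta\mumin/2$. On the rest of $\mathcal E$, the
sum \eqref{eq:sum} has absolute value at most
$(1+C\xi)\sqrt{2Tv_\star L}+C\eta\varrho HT\ell$ for every $j$. Divide by
$|\mathcal T_j|/\mu(j)\ge(1-\xi)^2T$ and use \eqref{eq:mart}:
\begin{equation}\label{eq:lagged}
 \max_j\Bigl|\frac1{|\mathcal T_j|}\sum_{t\in\mathcal T_j}\hD_t\Bigr|
 \le(1+C\xi)\sqrt{\frac{2v_\star L}T}+C\eta\varrho H\ell .
\end{equation}
This is the required bound for the lagged recursion started at $V^\pi$. For
the standard recursion, Proposition~\ref{prop:lag} adds at most
$C\eta\kappa H\ell^2$ on the same event.

\paragraph{General initial conditions.}
The event that the run from $V^\pi$ violates its bound is determined by
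$e_0,\dots,e_{T-1}$. Its stationary probability is at most
$3\delta\mumin/4$. By \eqref{eq:density}, its probability is at most
$3\delta/4$ under any initial law. Proposition~\ref{prop:forget} replaces
$V^\pi$ by $V_0$, at the cost of $\eta H$ in error and $\delta/4$ in
probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
The chosen step and the second entry of the maximum give \eqref{eq:cond}. By
the first entry, the right side of \eqref{eq:main} is at most
$\eps\bigl[(1+C_1\xi)(1+\zeta/2)^{-1/2}+C_1\xi^2\bigr]$. This is at most
$\eps$ when $\xi=c\zeta$ and $c$ is small.
\end{proof}

\section{Proof of the Minimax Upper Bound}\label{app:minimax}

\begin{lemma}[Resolvent and span from hitting times]\label{lem:span}
If $\hs\le\hb$, then
\[
 \max_{j,x}\frac{G(j,x)}{\mu(x)}\le H+2\hb(1+\alpha H),\qquad
 \max V^\pi-\min V^\pi\le\frac{2\hb}{(1-\alpha\hb)_+}.
\]
\end{lemma}
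\begin{proof}
The matrix $P-(1-\alpha)Q$ is nonnegative with row sums $\alpha$, and
$0\le h_x\le2\hb$. By \eqref{eq:hit},
\[
 \ind_x/\mu(x)=1+(P-I)h_x\le1+2\alpha\hb+(Q-I)h_x .
\]
Apply $G$. Since $G(Q-I)h_x=(1-\gamma)GQh_x-h_x\le2\hb$, the first claim
follows.

For the second claim, suppose $\alpha\hb<1$. Let $y$ minimize $V^\pi$, and
put $\tilde V=V^\pi-V^\pi(y)\ge0$. The Bellman equation gives
$\tilde V\le1+Q\tilde V\le1+\varrho P\tilde V$. Dividing by $\varrho$ yields
$(I-P)\tilde V\le1+\alpha\tilde V$. Let $N(x,z)$ be the mean number of visits
of the behavior chain from $x$ to $z$ before it hits $y$. Since
$\tilde V(y)=0$,
\begin{equation}\label{eq:green}
 \tilde V(x)\le\sum_zN(x,z)\bigl(1+\alpha\tilde V(z)\bigr).
\end{equation}
Define $N^\star$ likewise for $P^\star$. Reversing paths gives
$\mu(x)N(x,z)=\mu(z)N^\star(z,x)$. The commute-time identity, valid for every
irreducible chain \citep[Chapter~2]{af}, states that
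$N^\star(z,z)=\mu(z)(h_y^\star(z)+h_z^\star(y))$. Hence
\[
 \sum_x\mu(x)N(x,z)=\mu(z)h_y^\star(z)\le\hb\mu(z),\qquad
 N(x,z)\le N(z,z)=N^\star(z,z)\le2\hb\mu(z).
\]
Put $s=1+\alpha\sum_z\mu(z)\tilde V(z)$. Averaging \eqref{eq:green} over
$\mu$ gives $s\le1+\alpha\hb s$, so $s\le1/(1-\alpha\hb)$. The pointwise
bound on $N$ then gives $\tilde V\le2\hb s$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
By Lemma~\ref{lem:span}, $B=\min\{H,2\hb/(1-\alpha\hb)_+\}$ bounds the span
of $V^\pi$ on the whole class. Put
$\mathsf D'=\min\{H/p,\hb(1+\alpha B)\}$. Substituting the two upper bounds
on $B$ shows that $\mathsf D'\le2\mathsf D$.

Since $B(1-\alpha\hb)\le2\hb$, we have $B\le2\hb(1+\alpha B)$. Together with
$B\le H$, this gives
\[
 B\bigl(H+2\hb(1+\alpha H)\bigr)\le H\bigl(B+2\hb(1+\alpha B)\bigr)
 \le4H\hb(1+\alpha B).
\]
So \eqref{eq:vbound} and Lemma~\ref{lem:span} yield
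$v_\star\le12\varrho H^2\mathsf D'$.

Next, $\kappa\le\varrho\min\{H,1+\alpha B\}$ and
$1/\mumin\le\min\{1/p,2\hb\}$, so $\kappa/\mumin\le2\varrho\mathsf D'$. Also
$d\le1/p$. Insert these bounds into Corollary~\ref{cor:count} with $\zeta=1$,
and use $\eps\le1$. The step size depends only on $\eps$, $\delta$, $T$ and
the parameters of the class.
\end{proof}

\end{document}
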